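# A Short Proof of the Marginal Reduction for Generic Performance Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Fathony and Kolter (2020), which reduces adversarial prediction for a large family of non-decomposable metrics from exponentially many variables to quadratically many. The proof has two steps. The reduced objective is verified on deterministic predictions, where it is the definition of the metric. Every feasible point of the reduced problem is then turned into a label distribution by winding intervals around circles, as in systematic sampling. The second step also supplies a direction of the equivalence that the original proof leaves out. No external result is used. The reduction with metric constraints and the Fisher consistency of the game's predictor follow in a few lines each.

## 1 INTRODUCTION

Classifiers are often judged by the F$_\beta$ score, Cohen's kappa, or the Matthews correlation coefficient. None of these is an average of sample-wise scores. A method that optimizes one of them on $n$ samples must therefore consider whole label vectors, of which there are $2^n$.

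Several methods address this difficulty. Joachims (2005) used a cutting plane algorithm, and Wang et al. (2015) used constraint generation in a game between a predictor and an adversary. Shi et al. (2017) reduced that game to quadratic size for the F-score. The AP-Perf method of Fathony and Kolter (2020) extends the reduction to a broad family of confusion matrix metrics. Its gradient formula, linear programs, and solver all rest on their Theorem 2, which states that each player may optimize over an explicit polytope $\Delta$ of $n\times n$ matrices in place of a distribution over label vectors.

Two facts are needed for this theorem. First, the payoff must depend on each distribution only through a matrix of marginals. Second, these matrices must fill exactly $\Delta$. The original proof obtains the first fact by expanding and regrouping a sum over all pairs of label vectors. For the second, it shows that marginals lie in $\Delta$, but not that every point of $\Delta$ comes from a distribution. This converse matters, since enlarging both players' strategy sets could move the value of a game in either direction.

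In this paper, we prove both facts with almost no computation. The first is an identity between functions that are affine in each player's distribution, so it need only be checked at point masses. For the second, we read the inequalities defining $\Delta$ as instructions for building a probability space out of circles. The same argument covers the special cases that avoid division by zero, and it converts a solution of the reduced game into an explicit solution of the original one.

We also derive the constrained version of the reduction and a Fisher consistency result for the predictor. Two small examples show that consistency in the argmax sense, as defined in the appendix of Fathony and Kolter (2020), can fail.

## 2 BACKGROUND

### 2.1 Performance Metrics

For $\mathbf y\in\{0,1\}^n$, write $|\mathbf y|=\sum_i y_i$. A prediction $\hat{\mathbf y}$ and a ground truth $\mathbf y$ have $\mathtt{TP}=\hat{\mathbf y}\cdot\mathbf y$ true positives and $\mathtt{TN}=(\mathbf 1-\hat{\mathbf y})\cdot(\mathbf 1-\mathbf y)$ true negatives. With $k=|\hat{\mathbf y}|$ and $l=|\mathbf y|$, the AP-Perf metrics are

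$$\text{metric}(\hat{\mathbf y},\mathbf y)=\sum_j\frac{a_j\mathtt{TP}+b_j\mathtt{TN}+f_j(k,l)}{g_j(k,l)},\tag{1}$$

for constants $a_j,b_j$ and functions $f_j,g_j$. Optional special cases override this formula when $k$ or $l$ is $0$ or $n$. They prescribe a value of $0$ or $1$ that depends only on $(k,l)$.

### 2.2 Existing Methods

The marginals $\mathcal P(y_i=1,|\mathbf y|=k)$ were used by Dembczyński et al. (2011) for Bayes optimal F-score prediction. Their derivation partitions a sum over label vectors by cardinality. Fathony and Kolter (2020) carry this out for two players in a six-step calculation. They then derive the relations among the marginals, their boundary values, and their constraints by separate arguments. We replace all of this with one evaluation at point masses.

The missing converse can be assembled from known results. One normalizes each nonzero column of the matrix, applies the theorem that the hypersimplex $\{\mathbf z\in[0,1]^n:\sum_i z_i=k\}$ is the convex hull of its binary points, and mixes the resulting distributions. Zhang (2026), for example, builds a distribution with prescribed marginals in this way. Our proof constructs the whole distribution at once, without normalization or any theorem about polytopes. The winding device is classical: on a single circle, it is the systematic sampling of Madow (1949), and also the wrap-around rule of McNaughton (1959). Our contribution is the resulting short and complete proof of the reduction.

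### 2.3 Adversarial Prediction

In adversarial prediction (Asif et al., 2015; Fathony et al., 2018), a predictor is evaluated against the worst label distribution that agrees with given statistics of the data. Nowak-Vila et al. (2020) formulate the resulting loss for any metric that is bilinear in an embedding of the labels. They work on the convex hull of the embedded labels, and we share their view of marginals as averaged embeddings. That general formulation leaves the hull to be identified in each application.

## 3 APPROACH

We recall the game and then state the reduction and its consequences. All proofs are in Appendix A.

### 3.1 Adversarial Prediction Formulation

Given inputs $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$, the predictor and the adversary choose distributions $\mathcal P$ and $\mathcal Q$ on $\{0,1\}^n$. They draw $\hat{\mathbf Y}\sim\mathcal P$ and $\check{\mathbf Y}\sim\mathcal Q$ independently. For a feature function $\phi$ and data $(\mathbf X,\mathbf Y)$, the primal problem is

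$$\max_{\mathcal P}\min_{\mathcal Q}\ \mathbb E\,\text{metric}(\hat{\mathbf Y},\check{\mathbf Y})\quad\text{s.t.}\quad\mathbb E\,\phi(\mathbf X,\check{\mathbf Y})=\mathbb E\,\phi(\mathbf X,\mathbf Y).\tag{2}$$

The main theorem concerns the dual problem. For a training set $(\mathbf x,\mathbf y)$, this is $\max_\theta\mathcal L(\theta)$, where

$$\mathcal L(\theta)=\min_{\mathcal Q}\max_{\mathcal P}\ \mathbb E\Big[\text{metric}(\hat{\mathbf Y},\check{\mathbf Y})-\theta^\top\big(\phi(\mathbf x,\check{\mathbf Y})-\phi(\mathbf x,\mathbf y)\big)\Big].\tag{3}$$

If the data consist of several batches, Eq. (3) is averaged over them, and the reduction applies to each term.

### 3.2 Adversarial Prediction for Non-Decomposable Performance Metrics

We allow every metric of the form

$$\text{metric}(\hat{\mathbf y},\mathbf y)=\alpha_{kl}\,\mathtt{TP}+\beta_{kl}\,\mathtt{TN}+\gamma_{kl},\qquad k=|\hat{\mathbf y}|,\quad l=|\mathbf y|,\tag{4}$$

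with arbitrary real coefficients. Eq. (1) is the case $(\alpha_{kl},\beta_{kl},\gamma_{kl})=\sum_j(a_j,b_j,f_j(k,l))/g_j(k,l)$. A special case sets $\alpha_{kl}=\beta_{kl}=0$ and sets $\gamma_{kl}$ to the prescribed value.

Let $\mathbf P=(p_{i,k})$ be any $n\times n$ matrix. Denote its columns by $\mathbf p^1_1,\dots,\mathbf p^1_n$, put $\mathbf p^1_0=\mathbf 0$ (so $p_{i,0}=0$), and define

$$r_k=\frac1k\sum_i p_{i,k}\quad(k\ge1),\qquad r_0=1-\sum_{k\ge1}r_k,\qquad\mathbf p^0_k=r_k\mathbf 1-\mathbf p^1_k.\tag{5}$$

All of these are affine functions of $\mathbf P$. Define $\mathbf q^1_l,\mathbf q^0_l,s_l$ from a matrix $\mathbf Q$ in the same way. The feasible set and the payoff of the reduced game are

$$\Delta=\{\mathbf P:\ 0\le p_{i,k}\le r_k\text{ for all }i,k\in\{1,\dots,n\},\ \ r_0\ge0\},$$

$$B(\mathbf P,\mathbf Q)=\sum_{k,l=0}^n\Big(\alpha_{kl}\,\mathbf p^1_k\cdot\mathbf q^1_l+\beta_{kl}\,\mathbf p^0_k\cdot\mathbf q^0_l+\gamma_{kl}\,r_ks_l\Big).$$

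These are the polytope and the payoff of Fathony and Kolter (2020), including their modifications for the special cases.

The *marginal matrix* of a distribution $\mathcal P$ has entries $p_{i,k}=\mathcal P(\hat Y_i=1,|\hat{\mathbf Y}|=k)$. Theorem 1 shows that marginal matrices determine the expected metric.

**Theorem 1.** *Let the metric have the form (4), and let $\mathcal P,\mathcal Q$ have marginal matrices $\mathbf P,\mathbf Q$. Then*

$$(\mathbf p^1_k,\ \mathbf p^0_k,\ r_k)=\mathbb E\Big[\mathbb I[|\hat{\mathbf Y}|=k]\,\big(\hat{\mathbf Y},\ \mathbf 1-\hat{\mathbf Y},\ 1\big)\Big]\qquad(0\le k\le n),\tag{6}$$

*the same holds for the adversary, and*

$$B(\mathbf P,\mathbf Q)=\mathbb E\,\mathrm{metric}(\hat{\mathbf Y},\check{\mathbf Y}).\tag{7}$$

In particular, $\mathcal P(\mathbf 0)=r_0$ and $\mathcal P(\mathbf 1)=r_n$ can be computed from $\mathbf P$.

Now let the features be additive, $\phi(\mathbf x,\mathbf y)=\sum_i\phi(\mathbf x_i,y_i)$, and let $\Psi$ be the matrix with columns $\phi(\mathbf x_i,1)-\phi(\mathbf x_i,0)$. The main theorem is as follows.

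**Theorem 2** (Fathony and Kolter, 2020, Theorem 2). *The set of marginal matrices is exactly $\Delta$. For a metric of the form (4), additive features, and every $\theta$,*

$$\mathcal L(\theta)=\min_{\mathbf Q\in\Delta}\max_{\mathbf P\in\Delta}\Big[B(\mathbf P,\mathbf Q)-\langle\mathbf Q\mathbf 1,\Psi^\top\theta\rangle\Big]+\langle\mathbf y,\Psi^\top\theta\rangle.\tag{8}$$

*The dual problem is therefore the maximization of the right side over $\theta$. A distribution is optimal for a player in Eq. (3) if and only if its marginal matrix is optimal for that player in Eq. (8).*

The original statement normalizes $\phi(\mathbf x_i,0)=0$. It also writes $\mathbf Q^\top\mathbf 1$ for the vector of probabilities $\mathcal Q(\check Y_i=1)$, which is $\mathbf Q\mathbf 1$ when columns are indexed by cardinality.

### 3.3 Metric Constraints

The predictor may also have to meet thresholds on other metrics, such as a minimum recall on the training labels:

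$$\mathbb E\,\text{metric}^{(c)}(\hat{\mathbf Y},\mathbf y)\ge\tau_c,\qquad c=1,\dots,t.\tag{9}$$

Let $B^{(c)}$ be the reduced payoff of the $c$-th metric, and let $\mathbf Q_{\mathbf y}$ be the marginal matrix of the point mass at $\mathbf y$.

**Theorem 3** (Fathony and Kolter, 2020, Theorem 5). *Suppose that all the metrics have the form (4) and that the constraints (9) are feasible. If $\mathcal P$ in Eq. (3) is restricted by (9), then Eq. (8) holds with $\mathbf P$ restricted to $\Delta\cap\Gamma$, where*

$$\Gamma=\{\mathbf P:\ B^{(c)}(\mathbf P,\mathbf Q_{\mathbf y})\ge\tau_c\text{ for all }c\}.$$

### 3.4 Fisher Consistency Property

Let $(\mathbf X,\mathbf Y)$ now follow the population distribution. A prediction is *Bayes optimal* at $\mathbf x$ if it maximizes $\mathbb E[\text{metric}(\hat{\mathbf y},\mathbf Y)\mid\mathbf X=\mathbf x]$. We use the potentials from the proof of Theorem 7 of Fathony and Kolter (2020), whose components may depend on the whole input $\mathbf x$:

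$$h(\mathbf x,\mathbf y)=\sum_{i,k}\rho_{i,k}(\mathbf x,y_i)\,\mathbb I[|\mathbf y|=k].\tag{10}$$

**Theorem 4.** *Let the metric have the form (4). In Eq. (2), impose the moment constraint for every bounded measurable function of the form (10). Then a predictor is optimal if and only if, for almost every $\mathbf x$, it is supported on Bayes optimal predictions.*

This statement is about the predictor of the game. The appendix of Fathony and Kolter (2020) defines consistency differently, requiring every maximizer of an optimal dual potential to be Bayes optimal. That property does not hold in general, as the next section shows. Theorems 1–3 are unaffected.

## 4 EXAMPLES

**Recovering a distribution.** We illustrate the construction in Appendix A.2. Let $n=3$ and

$$\mathbf P=\begin{pmatrix}0.1&0.5&0.1\\0.1&0.4&0.1\\0&0.3&0.1\end{pmatrix},\qquad(r_0,r_1,r_2,r_3)=(0.1,\,0.2,\,0.6,\,0.1).$$

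For $k=2$, we wind pieces of lengths $0.5$, $0.4$, and $0.3$ around a circle of circumference $0.6$.

| Arc | First turn | Second turn | Label vector | Probability |
|---|---|---|---|---|
| $[0,0.3)$ | piece 1 | piece 2 | 110 | 0.3 |
| $[0.3,0.5)$ | piece 1 | piece 3 | 101 | 0.2 |
| $[0.5,0.6)$ | piece 2 | piece 3 | 011 | 0.1 |

The other circles give 000, 100, 010, and 111, each with probability $0.1$. In general, a circle with $0<k<n$ is cut into at most $n$ arcs, and the circles with $k=0$ and $k=n$ give one vector each. Any solution of the reduced game thus yields an explicit strategy on at most $n^2-n+2$ label vectors.

**Maximizing the potential.** Let $n=2$ and let the input be constant. The population dual objective of a potential $h$ is

$$V(h)=\min_{\mathcal Q}\max_{\mathcal P}\ \mathbb E\big[\text{metric}(\hat{\mathbf Y},\check{\mathbf Y})-h(\check{\mathbf Y})\big]+\mathbb E\,h(\mathbf Y).$$

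Taking $\mathcal Q$ to be the law of $\mathbf Y$ shows that $V(h)$ never exceeds the Bayes optimal score. Both examples below use a potential of the form (10). They also use the usual special case, which scores $1$ when both vectors are zero and $0$ when exactly one is.

- *Recall, with independent fair labels.* The predictions 00, 10, 01, 11 have expected scores $\frac14,\frac38,\frac38,\frac34$. For $h(\mathbf y)=\mathbb I[\mathbf y\ne\mathbf 0]$, playing 11 gives $V(h)\ge\frac34$, so $h$ is optimal. Yet 10 maximizes $h$.
- *F$_1$, with $\mathbf Y$ uniform on $\{10,01\}$.* The expected scores are $0,\frac12,\frac12,\frac23$. For $h(\mathbf y)=\mathbb I[|\mathbf y|=1]$, playing 11 gives $V(h)\ge\frac23$, so $h$ is optimal. Neither maximizer of $h$ is Bayes optimal.

In the second example, the Bayes optimal prediction has probability zero. Fei and Luo (2026) use the same mechanism in a counterexample for the structured SVM.

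## 5 CONCLUSION

We proved the marginal reduction behind AP-Perf by checking its objective at point masses and realizing its feasible set on a union of circles. The proof covers the whole metric family, its special cases, and metric constraints. It requires the metric to be affine in $\mathtt{TP}$ once the two cardinalities are fixed. Metrics without this property, such as the Jaccard index, remain outside the reduction.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Both sides of Eqs. (6) and (7) are affine in each of $\mathcal P$ and $\mathcal Q$ separately. We may therefore assume that these are point masses, at $\hat{\mathbf y}$ and $\check{\mathbf y}$.

By Eq. (5), the triple $(\mathbf p^1_k,\mathbf p^0_k,r_k)$ is then $(\hat{\mathbf y},\mathbf 1-\hat{\mathbf y},1)$ for $k=|\hat{\mathbf y}|$ and zero for every other $k$. This is Eq. (6), and the same holds for $\check{\mathbf y}$. Only the term $(k,l)=(|\hat{\mathbf y}|,|\check{\mathbf y}|)$ of $B$ survives, and it is the right side of Eq. (4). ∎

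### A.2 Proof of Theorem 2

For a marginal matrix, Eq. (6) shows that $\mathbf p^1_k$, $\mathbf p^0_k$, and $r_0$ are nonnegative. These are the inequalities defining $\Delta$.

Conversely, let $\mathbf P\in\Delta$. The numbers $r_0,\dots,r_n$ are nonnegative and sum to one. Take disjoint circles $C_0,\dots,C_n$ with these circumferences, where $C_k$ is empty if $r_k=0$. For each $k$, cut the interval $[0,kr_k)$ into consecutive half-open pieces of lengths $p_{1,k},\dots,p_{n,k}$, and wind it around $C_k$. Every point of $C_k$ is covered exactly $k$ times. No piece covers a point twice, because $p_{i,k}\le r_k$.

Choose a uniform point on the union of the circles, and set $\hat Y_i=1$ if the $i$-th piece on its circle covers it, and $\hat Y_i=0$ otherwise. Then $|\hat{\mathbf Y}|=k$ exactly on $C_k$, so the event $\{\hat Y_i=1,|\hat{\mathbf Y}|=k\}$ is an arc of length $p_{i,k}$. Hence $\mathbf P$ is a marginal matrix.

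Finally, additivity gives $\phi(\mathbf x,\check{\mathbf Y})-\phi(\mathbf x,\mathbf y)=\Psi(\check{\mathbf Y}-\mathbf y)$, and $\mathbb E\,\check{\mathbf Y}=\mathbf Q\mathbf 1$. By Eq. (7), the payoff of $(\mathcal P,\mathcal Q)$ in Eq. (3) thus equals the payoff of their marginal matrices in Eq. (8). Each player's marginal matrix ranges over exactly $\Delta$, so the two games have the same value and corresponding optimal strategies. ∎

### A.3 Proof of Theorem 3

Apply Eq. (7) to each constraint metric, with $\mathcal Q$ the point mass at $\mathbf y$. It shows that $\mathcal P$ satisfies (9) if and only if its marginal matrix lies in $\Gamma$. By Theorem 2, the marginal matrices of feasible predictors therefore fill exactly $\Delta\cap\Gamma$. The payoffs agree as in Appendix A.2. ∎

### A.4 Proof of Theorem 4

Let $\mathbf T(\mathbf x)$ be the marginal matrix of the true conditional law of $\mathbf Y$. This law is a feasible adversary. For any feasible adversary, the constraints for the functions $\mathbb I[\mathbf x\in A]\,y_i\,\mathbb I[|\mathbf y|=k]$, over all $i$, $k$, and measurable $A$, force $\mathbf Q(\mathbf X)=\mathbf T(\mathbf X)$ almost surely.

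By Eq. (7), a predictor's payoff against every feasible adversary is then

$$\mathbb E\,B(\mathbf P(\mathbf X),\mathbf T(\mathbf X))=\mathbb E\,\text{metric}(\hat{\mathbf Y},\mathbf Y).$$

This is maximal exactly when the predictor is almost surely supported on Bayes optimal predictions. ∎
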